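# A SHORT PROOF OF THE LIMIT THEOREMS FOR THE SLICED INDEPENDENCE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Chen and Zhu (2022) established the asymptotic normality of a slicing estimator of nonlinear dependence in four cases: under independence or dependence, with a fixed or a diverging slice size. We derive all four from one expansion, whose main step is a short second-moment bound for the error caused by ranking. The response may have ties. Under independence, the slice size need only be of smaller order than the sample size. Under dependence, we use the original variation, tail and growth conditions, with the tail condition imposed on both tails. An example shows that the one-sided condition as printed is insufficient. The original smoothness condition on the conditional covariance is not needed.

*Key words and phrases:* Central limit theorem, measure of association, rank tests, slicing.

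## 1. Introduction

The sliced independence test of Zhang, Chen and Zhu (2022) sorts $n$ observations by $X$, cuts them into slices of size $c$, and compares the ranks of $Y$ within slices. It estimates the dependence measure of Dette, Siburg and Stoimenov (2013), Kong, Xia and Zhong (2019) and Chatterjee (2021). A proof of its asymptotic normality has to deal with three things.

1. *Ranking:* Each rank depends on the whole sample, so the slices are dependent even given the values of $X$.
2. *Unequal conditional laws:* Observations in one slice have similar, but different, conditional distributions.
3. *Degeneracy:* Under independence, the estimator has order $(nc)^{-1/2}$, which can be almost as small as $n^{-1}$. A remainder of order $o_p(n^{-1/2})$ is then not enough.

For Chatterjee's coefficient, Lin and Han (2022) identify ranking as the hardest part. They obtain a Hájek representation by evaluating some twenty variance and covariance terms and applying the Efron–Stein inequality. Kroll (2024) allows ties by means of process convergence and Hardy–Krause variation, and Chhaibi, Gamboa and Pellegrini (2026) use martingales. Under independence, replacing ranks by population ranks goes back at least to Angus (1995); see also Deb, Ghosal and Sen (2020).

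The closest recent work is that of Ngou et al. (2026), whose block estimator is the slicing estimator for continuous margins. They decompose it into a linear term and an orthogonal quadratic term, using one Hoeffding decomposition within blocks and a second projection for the ranks. They obtain all four limits, assuming atomless conditional laws under dependence. The form of our expansion is therefore not new.

Our contribution is a short derivation, valid with or without ties. We center the indicators $1(Y_i\ge t)$ at their conditional means *before* dealing with the ranks. The squared residuals then form an ordinary V-statistic that does not involve the slices. Only the products of two residuals remain, and their ranking error has a bounded second moment, uniformly over all distributions and slice sizes (Lemma 1). This one bound handles both ranking and degeneracy. It also handles the denominator of the estimator, which is the case of a single slice. Apart from the classical limit theorems for independent summands, we cite only the Dvoretzky–Kiefer–Wolfowitz inequality. Our comparisons with Zhang, Chen and Zhu (2022) and Ngou et al. (2026) rest on their main texts, as their detailed proofs were not available to us.

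Several ingredients are borrowed. Separating residuals from conditional means, and controlling the latter by total variation, follows Hsing and Carroll (1992) and Zhu and Ng (1995). Conditioning on the values of $X$ is standard (Bhattacharya (1974); Gamboa et al. (2022)), as is the projection of Hoeffding (1948). That equal row sums remove the linear term under independence is also used in arXiv:2612.22324.

Section 2 fixes the notation, and Section 3 states the results. Section 4 treats multivariate $X$, Section 5 gives the example on the tail condition, and Section 6 concludes. The proofs follow in the Supplementary Material at the end of this paper.

## 2. The Slicing Estimator

### 2.1. The dependence measure

Let $(X_i,Y_i,T_i)$, $i=1,\ldots,n$, be independent copies of a triple $(X,Y,T)$ of real random variables. Let $\mu$ be the law of $T$, let $\mu_n$ be the empirical law of the $T_i$, and write $\mu(g)=\int g\,d\mu$. The original theorems take $\mu$ to be the law of $Y$. Our setting covers both ways of doing so, namely $T_i=Y_i$ and an independent sample of thresholds.

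Let $G(t)=\mathrm{pr}(Y\ge t)$, and let $s(t;x)=\mathrm{pr}(Y\ge t\mid X=x)$ come from a regular conditional distribution. Define the following functions of $t$:
$$
I_i(t)=1(Y_i\ge t),\qquad s_i(t)=s(t;X_i),\qquad \varepsilon_i=I_i-s_i,\qquad \eta_i=I_i-G .
$$
We assume throughout that $\theta_2=E\mu(\eta_1^2)>0$. If $\mu$ is the law of $Y$, this says that $Y$ is not constant. The dependence measure is
$$
\mathcal S=1-E\mu(\varepsilon_1^2)/\theta_2. \tag{2.1}
$$

### 2.2. The estimator

Let $n=Hc$ with $c\ge2$. Sort the observations by $X$, breaking any ties by index or at random, and cut them into $H$ consecutive slices of size $c$. The observations keep their original labels. Put $a_{ij}=1/(c-1)$ if $i\ne j$ lie in the same slice, and $a_{ij}=0$ otherwise. The estimator (2.5) of Zhang, Chen and Zhu (2022) is $\widehat{\mathcal S}=1-W/D$, where
$$
W=\frac1{2n}\sum_{i,j}a_{ij}\,\mu_n\{(I_i-I_j)^2\},\qquad
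D=\frac1{2n(n-1)}\sum_{i,j}\mu_n\{(I_i-I_j)^2\}. \tag{2.2}
$$
If $D=0$, then $W=0$, and we set $\widehat{\mathcal S}=0$.

## 3. The Limit Theorems

Fix a Borel set $\mathcal T$ with $\mu(\mathcal T)=1$. Under dependence, we use two conditions, indexed by $r,q>0$.

**(A1)** For each finite $B$, uniformly over $t\in\mathcal T$ and $-B\le x_1\le\cdots\le x_n\le B$,
$$
\sum_{i<n}|s(t;x_{i+1})-s(t;x_i)|=o(n^r).
$$
There are also $B_0>0$ and a nondecreasing real function $M$ such that $|s(t;x)-s(t;x')|\le|M(x)-M(x')|$ whenever $t\in\mathcal T$ and $x,x'$ both lie in $(-\infty,-B_0]$ or both lie in $[B_0,\infty)$, and
$$
\lim_{x\to\infty}|M(x)|^q\,\mathrm{pr}(X>x)=\lim_{x\to-\infty}|M(x)|^q\,\mathrm{pr}(X<x)=0. \tag{3.1}
$$

**(A2)** $c=O(n^{1/2-\rho})$, where $\rho=\max(r,1/q)$.

The original condition (C1) corresponds to (A1) with $r=1/2$ and $q=2$, in which case (A2) holds for fixed $c$. The original (C1\*) and (C2\*) correspond to (A1) and (A2) with $q=2+b$.

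Let $V_i(t_1,t_2)=E\{\varepsilon_i(t_1)\varepsilon_i(t_2)\mid X_i\}$ and $\langle V_i,V_j\rangle=\iint V_iV_j\,d\mu\,d\mu$. Define
$$
f_i=(1-\mathcal S)\eta_i^2-\varepsilon_i^2,\qquad \bar f(t)=Ef_1(t),\qquad \psi_i=\mu(f_i)+\bar f(T_i).
$$
By (2.1), $\mu(\bar f)=0$. The $\psi_i$ are thus independent, identically distributed, bounded and centered. Put
$$
\zeta_1=E\psi_1^2,\quad \theta_1=E\langle V_1,V_1\rangle,\quad
\sigma^2=\frac{2\theta_1}{\theta_2^2},\quad
\tau^2=\frac{\zeta_1+2\theta_1/(c-1)}{\theta_2^2},\quad
\tau_*^2=\frac{\zeta_1}{\theta_2^2}.
$$

**Theorem 1.** *Let $c\ge2$ be fixed, and let $n\to\infty$.*

*(i) Under independence of $X$ and $Y$, $\{n(c-1)\}^{1/2}\widehat{\mathcal S}\xrightarrow{d}\mathcal N(0,\sigma^2)$. If $Y$ is continuous with law $\mu$, then $\sigma^2=4/5$.*

*(ii) Under (A1) with $r=1/2$ and $q=2$, $n^{1/2}(\widehat{\mathcal S}-\mathcal S)\xrightarrow{d}\mathcal N(0,\tau^2)$.*

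**Theorem 2.** *Let $c\to\infty$ as $n\to\infty$.*

*(i) Under independence of $X$ and $Y$, and with $c=o(n)$, $(nc)^{1/2}\widehat{\mathcal S}\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*(ii) Under (A1) and (A2), $n^{1/2}(\widehat{\mathcal S}-\mathcal S)\xrightarrow{d}\mathcal N(0,\tau_*^2)$.*

These are Theorems 1 and 2 of Zhang, Chen and Zhu (2022), without their condition (C2) on $V$. Three points in the printed statements need comment.

1. Only the first limit in (3.1) is printed there. Section 5 shows that Theorem 1(ii) is false if the second is omitted.
2. The printed formula for $\sigma^2$ has two copies of $Y$ and one of $T$. Our formula has one copy of $Y$ and two of $T$, which is the reading that gives the stated value $4/5$.
3. The original $\zeta_1$ is defined only in a supplement. We compute it directly, and uniqueness of weak limits leaves no other possible value. It need not be positive: it vanishes when $Y$ is a function of $X$. As usual, $\mathcal N(0,0)$ is the point mass at zero.

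Both theorems follow from one expansion. Let
$$
Q=\sum_{i,j}a_{ij}\,\mu(\varepsilon_i\varepsilon_j),\qquad
\Gamma_n=\sup_{t\in\mathcal T}\sum_{i,j}a_{ij}|s_i(t)-s_j(t)|.
$$

**Proposition 1.** *For any sequence of slice sizes, and without (A1) or (A2), $D\to\theta_2$ in probability and*
$$
nD(\widehat{\mathcal S}-\mathcal S)=\sum_{i=1}^n\psi_i+Q+O_p(1)+O(\Gamma_n). \tag{3.2}
$$

Under independence, $\psi_i$ and $\Gamma_n$ vanish, so $Q$ determines the limit. Under dependence, $Q$ contributes when $c$ is fixed and is negligible when $c$ diverges.

**Remark 1.** Let $d_{ij}=\sup_t|s_i(t)-s_j(t)|$. In both theorems, (A1) and (A2) may be replaced by
$$
\sum_{i,j}a_{ij}\,\mu\{(s_i-s_j)^2\}=o_p(n^{1/2}),\qquad E\sum_{i,j}a_{ij}d_{ij}^2=o(n). \tag{3.3}
$$
Condition 1 of Ngou et al. (2026) implies (3.3), so the argument also gives their normal limits. In their setting, $\psi_1/\theta_2$ is the efficient influence function in their equation (7).

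## 4. An Extension to Arbitrary Clusters

Now let $X$ be a random vector. Partition the whole sample into $H$ clusters of sizes $n_h\ge2$, using only the $X_i$ and independent randomization. Put $a_{ij}=1/(n_h-1)$ for $i\ne j$ in cluster $h$, and $a_{ij}=0$ otherwise. Define $\widehat{\mathcal S}$ by (2.2), and $c_n$ by $n/c_n=\sum_hn_h/(n_h-1)$.

**Theorem 3.** *Under independence of $X$ and $Y$, and with $H\to\infty$, $(nc_n)^{1/2}\widehat{\mathcal S}\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

For $K$-means partitions, this is Theorem 3(i) of Zhang, Chen and Zhu (2022). We do not reprove their Theorem 3(ii), a consistency result that depends on the clustering algorithm.

## 5. An Example on the Tail Condition

Let $J$, $Y$ and $U$ be independent. Take $J$ to be a positive integer with $\mathrm{pr}(J\ge j)=j^{-1/8}$, $Y$ to be Bernoulli$(1/2)$, and $U$ to be uniform on $(0,1/2)$. Set $X=-(2J+Y+U)$ and $c=2$, and let $\mu$ be the law of $Y$.

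Then $Y$ is a function of $X$, so $\mathcal S=1$. Interpolating across the gaps in the support of $X$ makes $s(t;x)$ Lipschitz in $x$ with constant $2$. Because $X<0$, the printed conditions (C1) and (C2) hold with $M(x)=2x$.

The number $N$ of indices with $J_i\ge n^3$ satisfies $N/n^{5/8}\to1$ in probability. Since $\mathrm{pr}(J=j)\le1/j$, these $J_i$ are distinct with probability at least $1-1/n$. When they are distinct, their responses do not affect the ordering of the sample. Condition on everything except these responses. At least $N/2$ slices contain such an index, and each of them independently contains both values of $Y$ with probability $1/2$.

Hence, with probability tending to one, at least $n^{5/8}/5$ slices contain both values. Only the threshold $t=1$ contributes to (2.2), which then gives $1-\widehat{\mathcal S}\ge n^{-3/8}/5$. Thus $n^{1/2}(\widehat{\mathcal S}-\mathcal S)\to-\infty$ in probability.

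## 6. Conclusion

Once the indicators are conditionally centered, ranking changes the within-slice products in the estimator by only $O_p(n^{-1})$, whatever the slice size. The limit theorems then reduce to sums of conditionally independent variables. Smoothness is needed only to compare the conditional laws within a slice.

## Supplementary Material

Let $\mathcal X$ be the $\sigma$-field generated by $X_1,\ldots,X_n$ and any randomization used in slicing. Given $\mathcal X$, the weights are constants, the triples are independent, and each $\varepsilon_i(t)$ is centered and bounded by one. Write
$$
\nu=\mu_n-\mu=\sum_k\nu_k,\qquad \nu_k=(\delta_{T_k}-\mu)/n,
$$
where $\delta_t$ is the point mass at $t$. By Fubini's theorem, for $j\ne i$,
$$
E\{\lambda(\varepsilon_i\varepsilon_j)\mid\mathcal X,\text{ all triples but the }i\text{th}\}=0
\quad\text{if }\lambda=\mu,\text{ or if }\lambda=\nu_k\text{ with }k\ne i. \tag{S.1}
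$$

We use two classical facts. First, $\Delta=\sup_t|\nu((-\infty,t])|$ satisfies the Dvoretzky–Kiefer–Wolfowitz inequality $\mathrm{pr}(\Delta>u)\le2e^{-2nu^2}$ (Massart (1990)). Hence $E\Delta^2\le1/n$. The level sets of a monotone function $g:\mathbb R\to[0,1]$ are half-lines, so
$$
|\nu(g)|=\Big|\int_0^1\nu(\{g>u\})\,du\Big|\le\Delta. \tag{S.2}
$$
Second, independent centered variables $Z_h$ with total variance $v$ satisfy Lyapunov's bound
$$
\big|Ee^{\mathrm iu\sum_hZ_h}-e^{-u^2v/2}\big|\le|u|^3\sum_hE|Z_h|^3. \tag{S.3}
$$
It follows by comparing each factor with its Gaussian counterpart through Taylor's formula.

### S.1. The ranking error

**Lemma 1.** *Let $(a_{ij})$ be $\mathcal X$-measurable, symmetric and nonnegative, with zero diagonal and unit row sums. Then $R=\sum_{i,j}a_{ij}\,\nu(\varepsilon_i\varepsilon_j)$ satisfies $ER^2\le48$.*

*Proof.* For an unordered pair $e=\{i,j\}$, write $a_e=a_{ij}$ and $p_e=\varepsilon_i\varepsilon_j$. Then
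$$
R^2=4\sum_{e,e'}a_ea_{e'}\,\nu(p_e)\nu(p_{e'}).
$$

Consider first $e=e'$. Each of the four products in $p_e=I_iI_j-I_is_j-s_iI_j+s_is_j$ is monotone with values in $[0,1]$, so $|\nu(p_e)|\le4\Delta$ by (S.2). Since $\sum_ea_e^2\le n/2$, these terms of the sum have total expectation at most $8nE\Delta^2\le8$.

For $e\ne e'$, expand $\nu(p_e)\nu(p_{e'})=\sum_{k,l}\nu_k(p_e)\nu_l(p_{e'})$. By (S.1), a term has mean zero given $\mathcal X$ unless $\{k,l\}$ contains every index that lies in exactly one of $e$ and $e'$. So $e$ and $e'$ must share one index, and $k,l$ must be the other two. This leaves two terms, each at most $4/n^2$ in absolute value. The pairs $(e,e')$ that share an index have total weight at most $\sum_j(\sum_ia_{ij})^2=n$, and so contribute at most $8/n$.

Therefore $ER^2\le4(8+8/n)\le48$. ∎

### S.2. Proof of Proposition 1

We have $|(I_i-I_j)^2-(\varepsilon_i-\varepsilon_j)^2|\le3|s_i-s_j|$. Because the row sums are one, we also have $\frac12\sum_{i,j}a_{ij}(\varepsilon_i-\varepsilon_j)^2=\sum_i\varepsilon_i^2-\sum_{i,j}a_{ij}\varepsilon_i\varepsilon_j$. Integrating against $\mu_n$ gives
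$$
nW=\sum_i\mu_n(\varepsilon_i^2)-Q-R+R',\qquad |R'|\le\tfrac32\Gamma_n. \tag{S.4}
$$
By (S.1), the variables $\mu(p_e)$ are centered and orthogonal given $\mathcal X$. Hence
$$
E(Q^2\mid\mathcal X)=2\sum_{i,j}a_{ij}^2\langle V_i,V_j\rangle\le4H. \tag{S.5}
$$
The statistic $D$ is $W$ for a constant $X$ and a single slice. In that case $\varepsilon_i=\eta_i$, $\Gamma_n=0$ and $H=1$. Thus (S.4), (S.5) and Lemma 1 give
$$
nD=\sum_i\mu_n(\eta_i^2)+O_p(1). \tag{S.6}
$$

The remaining sums are ordinary V-statistics. For a bounded function $g_i(t)=g(t;X_i,Y_i)$ with mean $\bar g(t)$,
$$
\sum_i\mu_n(g_i)=\sum_i\{\mu(g_i)+\bar g(T_i)-\mu(\bar g)\}+\sum_{i,k}\nu_k(g_i-\bar g). \tag{S.7}
$$
Each term of the double sum is $O(1/n)$. A term with $i\ne k$ is centered given either of its two triples, so two such terms are orthogonal unless they involve the same two indices. The double sum is therefore $O_p(1)$.

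Taking $g_i=\eta_i^2$, we get $D\to\theta_2$ from (S.6) and the law of large numbers. Finally, by (S.4), (S.6) and Lemma 1,
$$
nD(\widehat{\mathcal S}-\mathcal S)=(1-\mathcal S)nD-nW=\sum_i\mu_n(f_i)+Q-R'+O_p(1).
$$
Taking $g_i=f_i$ in (S.7) gives (3.2). ∎

### S.3. Proof of Theorems 1(i), 2(i) and 3

Under independence, take $s(t;x)=G(t)$. Then $\mathcal S$, $\psi_i$ and $\Gamma_n$ vanish, and (3.2) reads $nD\widehat{\mathcal S}=Q+O_p(1)$. Write $Q=\sum_hQ_h$, where $Q_h$ collects the terms of slice $h$. Given $\mathcal X$, the $Q_h$ are independent and centered. By (S.5), their total variance is $2\theta_1m$, where
$$
m=\sum_{i,j}a_{ij}^2=n/(c-1)\ge H.
$$

Expand $Q_h^4$. By (S.1), a term has conditional mean zero if one of its eight indices occurs only once. The other terms involve at most four distinct indices, so there are at most $4^8c^4$ of them. Each is at most $(c-1)^{-4}\le16c^{-4}$ in absolute value. Thus $E(Q_h^4\mid\mathcal X)\le4^{10}$ for every $c$.

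Apply (S.3) given $\mathcal X$, with $Z_h=m^{-1/2}Q_h$. The right-hand side is $O(H^{-1/2})$, so $m^{-1/2}Q\xrightarrow{d}\mathcal N(0,2\theta_1)$ as $H\to\infty$. By Slutsky's lemma,
$$
nm^{-1/2}\widehat{\mathcal S}\xrightarrow{d}\mathcal N(0,\sigma^2).
$$
Since $nm^{-1/2}=\{n(c-1)\}^{1/2}$, this proves the limits in Theorems 1(i) and 2(i). Neither this argument nor Section S.2 requires the slices to be consecutive or of equal size. With $n_h$ in place of $c$ and $m=n/c_n$, it proves Theorem 3.

If $Y$ is continuous with law $\mu$, then $G(T)$ is uniform. Hence $\theta_2=\int_0^1u(1-u)\,du=1/6$ and
$$
\theta_1=2\int_0^1\!\!\int_0^vu^2(1-v)^2\,du\,dv=1/90,
$$
so $\sigma^2=4/5$. ∎

### S.4. Proof of Theorems 1(ii) and 2(ii)

*Step 1: $\Gamma_n=o_p(n^{1/2})$.* The weights in each slice add up to $c$. With $X_{(i)}$ denoting the order statistics, it follows that
$$
\Gamma_n\le c\,\sup_{t\in\mathcal T}\sum_{i<n}|s(t;X_{(i+1)})-s(t;X_{(i)})|.
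$$
Let $K_n$ be the interval of all $x$ with $\mathrm{pr}(X>x)\ge1/n$ and $\mathrm{pr}(X<x)\ge1/n$. By (3.1), $\sup_{K_n}|M|=o(n^{1/q})$. The complement of $K_n$ consists of two half-lines, whose interiors each have probability at most $1/n$. It therefore contains $O_p(1)$ distinct sample values.

The increments that involve these values, or that cross $\pm B_0$, add up to $O_p(1)$. Of the others, those within $[-B_0,B_0]$ add up to $o(n^r)$, and those in the tails add up to at most $2\sup_{K_n}|M|$, because the increments of $M$ telescope. These bounds are uniform in $t$. Hence $\Gamma_n=c\,o_p(n^\rho)=o_p(n^{1/2})$ by (A2).

By Proposition 1, it remains to find the limit of $L_n=n^{-1/2}(\sum_i\psi_i+Q)$.

*Step 2: diverging $c$.* By (S.5), $EQ^2\le4n/c=o(n)$. The central limit theorem gives $L_n\xrightarrow{d}\mathcal N(0,\zeta_1)$, which proves Theorem 2(ii).

*Step 3: fixed $c$.* Let $\phi_i=E(\psi_i\mid X_i)$, and write
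$$
L_n=n^{-1/2}\sum_i\phi_i+\sum_hZ_h,\qquad
Z_h=n^{-1/2}\Big\{\sum_{i\in\text{slice }h}(\psi_i-\phi_i)+Q_h\Big\}.
$$
Given $\mathcal X$, the $Z_h$ are independent, centered and uniformly $O(n^{-1/2})$. By (S.1), $\psi_k-\phi_k$ is conditionally orthogonal to $\mu(\varepsilon_i\varepsilon_j)$, because one of $i,j$ differs from $k$. The total conditional variance is thus
$$
v_n=\frac1n\sum_i\mathrm{var}(\psi_i\mid X_i)+\frac2{n(c-1)}\sum_{i,j}a_{ij}\langle V_i,V_j\rangle.
$$
Since $V_i(t_1,t_2)=s_i\{\max(t_1,t_2)\}-s_i(t_1)s_i(t_2)$, we have $\sum_{i,j}a_{ij}|V_i-V_j|\le3\Gamma_n$ on $\mathcal T^2$. The last sum in $v_n$ therefore equals $\sum_i\langle V_i,V_i\rangle+O(\Gamma_n)$. By the law of large numbers,
$$
v_n\to v=E\,\mathrm{var}(\psi_1\mid X_1)+2\theta_1/(c-1)\quad\text{in probability}.
$$
By (S.3), $E(e^{\mathrm iu\sum_hZ_h}\mid\mathcal X)\to e^{-u^2v/2}$ in probability. The $\phi_i$ are $\mathcal X$-measurable, so bounded convergence and the central limit theorem give
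$$
Ee^{\mathrm iuL_n}=e^{-u^2v/2}\,Ee^{\mathrm iun^{-1/2}\sum_i\phi_i}+o(1)\to e^{-u^2(v+E\phi_1^2)/2}.
$$
As $v+E\phi_1^2=\zeta_1+2\theta_1/(c-1)$, this proves Theorem 1(ii). ∎

### S.5. Proof of Remark 1

This section is not needed for Theorems 1–3. Step 1 above served only to show that $\Gamma_n=o_p(n)$ and that $R'=o_p(n^{1/2})$ in (S.4). Under (3.3), the Cauchy–Schwarz inequality gives $\Gamma_n\le\sum_{i,j}a_{ij}d_{ij}=o_p(n)$. With $b_i=\sum_ja_{ij}(s_i-s_j)$,
$$
R'=\frac12\sum_{i,j}a_{ij}\,\mu_n\{(s_i-s_j)^2\}+\frac2n\sum_k\sum_i\varepsilon_i(T_k)b_i(T_k).
$$
The function $(s_i-s_j)^2$ has total variation at most $4d_{ij}$. By (S.2) and the Jordan decomposition, replacing $\mu_n$ by $\mu$ changes the first term by at most $2\Delta\sum_{i,j}a_{ij}d_{ij}=o_p(n^{1/2})$. That term is thus $o_p(n^{1/2})$ by (3.3).

Given $\mathcal X$ and $T_k$, the variables $\varepsilon_i(T_k)$, $i\ne k$, are independent and centered, and $b_i^2\le\sum_ja_{ij}d_{ij}^2$. The expected absolute value of the second term is therefore at most $2+2(E\sum_{i,j}a_{ij}d_{ij}^2)^{1/2}=o(n^{1/2})$. ∎
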